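# The Screening Cost of a Mutation Tree: Exact Limits of Evolutionary Bandits under Epistasis

Claude

*Autonomous unpublished manuscript*

## Abstract

Protein engineers look for a good variant within a few mutations of a lead sequence, and can screen only a small part of that neighborhood. We determine what such a search can achieve when mutations interact. Fitness has a Gaussian process prior with an arbitrary spectrum of epistasis, and a design carries at most $N$ out of $M$ candidate mutations. For every fixed depth $N$, we give in closed form the exponent $\delta^\star$ for which $M^{\delta^\star}$ screens are necessary and sufficient to find a near-optimal design. For pairwise epistasis carrying a fraction $\eta$ of the variance, $\delta^\star=\max\{1,2\eta\}$. For large depth and interactions of any bounded order, we also determine the best attainable fitness and the optimal Bayesian regret at every budget $M^\delta$, including the leading constant. These limits hold for all adaptive algorithms with unlimited computation, and tree searches built from mutation, selection and recombination attain them. No concavity of the landscape is assumed.

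## 1 Introduction

Directed evolution improves a protein by repeatedly making variants and measuring them. A statistical model now often chooses the variants, and its task is to handle epistasis: the effect of a mutation depends on which other mutations are present.

Qiu et al. (2024) cast this process as a bandit problem on the tree of variants within $N$ mutations of the wild type. They argue that searching locally costs nothing in learning efficiency, and that a learned model overcomes the exponential size of the tree. Their theorem assumes that every sampled surrogate is concave on the search region, which removes the local optima that epistasis creates. Their bound is also stated through the information gain $\gamma_T$. With interactions of order $P$ among $M$ mutations, $\gamma_T$ grows linearly until $T$ is of order $M^P$, and such bounds say nothing before then.

**The budget of a real screen.** A campaign can often afford all single mutants, but rarely all pairs or triples. This raises three questions. Can a near-optimal design be found while most interactions remain unmeasured? If it cannot, how much fitness is lost? Would a method that jumps freely through sequence space lose less than a tree search?

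**Our approach.** Two ideas guide the analysis.

1. A search can spend its $M$ choices for a mutation in two ways. It can select for a large individual effect, or it can keep a shortlist and look for favorable interactions between shortlists. The budget limits the product of the lengths of the shortlists that are crossed.
2. Every adaptive algorithm can be analyzed as if it worked this way. From its transcript and a short piece of advice, we reconstruct a sequence of parents and shortlists that accounts for the fitness of its output.

**Results.** Theorem 3.4 gives the exact exponent of the number of screens needed for near-optimality, at every fixed depth. Theorem 3.6, the main result, gives the whole curve of fitness against budget at large depth. A local tree search is optimal in both. Corollary 3.7 makes the curve explicit for pairwise epistasis. It also shows that greedy mutation without recombination is strictly suboptimal whenever there is epistasis. Corollary 3.8 gives the optimal Bayesian regret.

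## 2 Related Work

**Protein engineering.** Gaussian process (GP) models have guided laboratory campaigns (Romero et al. 2013), as have models trained on combinatorial libraries (Wu et al. 2019). AdaLead (Sinai et al. 2020), PEX (Ren et al. 2022) and the method of Qiu et al. (2024) search near known sequences. We know of no earlier result showing that a search of this kind is optimal under epistasis.

**Search algorithms for random objectives.** With a single order of interaction, our objective is a symmetric version of the large average submatrix or subtensor problem (Bhamidi, Dey and Nobel 2017; Hegade and Kızıldağ 2025). Gamarnik and Li (2018) analyzed a greedy method for it. Bhamidi, Gamarnik and Gong (2025) proved sharp bounds for online algorithms. We restrict only the number of measurements, and the resulting threshold is different.

The closest query problem is that of finding a clique or dense subgraph in a random graph (Conlon et al. 2018; Feige et al. 2018; Alweiss et al. 2021; Csóka and Pongrácz 2023). A recent preprint, *The Cost of a Clique* (2026), reports optimal bounds for cliques, which we do not use. Feige et al. proposed running greedy search and then switching to exhaustive search on a shortlist, and each stage of our Algorithm 2 builds on that idea. In the clique problem every edge faces the same all-or-nothing test. Here the searcher must divide its effort among real-valued interactions of several orders, and a single switch is not optimal in general (Section 5).

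**Bandit learning.** Standard regret bounds for GP bandits are at least of order $\sqrt{T\gamma_T}$ (Srinivas et al. 2010; Russo and Van Roy 2014; Chowdhury and Gopalan 2017). Yuan et al. (2022) analyze mutation and recombination for linear fitness. Our results concern the horizons at which $\gamma_T$ is still proportional to $T$.

## 3 Method

### 3.1 Problem Formulation

Let $[M]$ index the candidate mutations. A variant is a set $S\subseteq[M]$ with $|S|\le N$, and the wild type is $\emptyset$. Its fitness relative to the wild type is

$$F(S)=\sum_{\emptyset\ne A\subseteq S}J_A ,$$

where $J_A$ is the interaction among the mutations in $A$. An algorithm with budget $T$ adaptively screens any variants $S_1,\dots,S_T$ and then outputs a variant $\hat S$. It may be randomized, and its computation is unlimited.

For a protein of length $L$ we have $M=19L$, and two substitutions at one site are incompatible. This changes none of our results. The impossibility results allow all sets, and the algorithms can be run with one substitution per site because $\log L\sim\log M$.

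**Definition 3.1.** The Bayesian regret is $\operatorname{BayesRGT}(T)=\mathbb E\sum_{t=1}^T\big(\max_SF(S)-F(S_t)\big)$.

### 3.2 Meta Algorithm

For a parent $D$ and a nonempty set $B$ disjoint from it, the *effect of $B$ on $D$* is

$$J^D(B)=\sum_{A\subseteq D}J_{A\cup B}=\sum_{B'\subseteq B}(-1)^{|B\setminus B'|}F(D\cup B').\tag{1}$$

Our algorithms estimate effects by screening each variant on the right side $\lceil\log^2M\rceil$ times and averaging. They use three operations.

- **Mutation:** estimate the effects of single mutations on the parent.
- **Selection:** retain the mutants with large effects.
- **Recombination:** estimate the effects of combinations of retained mutants.

When the parent changes, we also screen the at most $N$ intermediates. Every screened variant other than the wild type is then one mutation away from an earlier one, so the search grows a tree. Section 4 gives the details.

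### 3.3 Regret Theory under GP Fitness

**Assumption 3.2.** Let $a_1,\dots,a_N\ge0$ sum to one. Then $J_A=\sigma_{|A|}g_A$, where the $g_A$ are independent standard normal variables and $\sigma_p^2=Na_p/\binom Np$.

Thus $F$ is a GP with kernel $\kappa(|S\cap S'|)$, where $\kappa(u)=\sum_{p\ge1}\binom up\sigma_p^2$. An $N$-mutant has variance $N$, and a fraction $a_p$ of it comes from interactions of order $p$. Write

$$P=\max\{p:a_p>0\},\qquad \eta=1-a_1,\qquad \xi(q)=\sum_pa_pq^p,\qquad \ell=\sqrt{2\log M}.$$

**Assumption 3.3.** A screen of $S$ returns $F(S)$ plus independent $\mathcal N(0,\lambda)$ noise, where $\lambda\ge0$ is fixed.

"With high probability" (w.h.p.) refers to $M\to\infty$ with all other parameters fixed. We will see that $\max_SF(S)=(1+o(1))N\ell$ w.h.p.

**Theorem 3.4 (cost of a near-optimal design).** *Fix any $N\ge1$, and let*

$$\delta^\star=\max_{1\le p\le N}\ \min\Big\{\,p-\sum_{1\le j<p}\binom pj\sigma_j^2,\ \ N\sum_{j\ge p}a_j\Big\}.$$

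1. *For every $\epsilon>0$, Algorithm 1 can be tuned so that w.h.p. it uses $o(M^{\delta^\star})$ screens and $F(\hat S)\ge(1-\epsilon)N\ell$.*
2. *For every $0<\delta<\delta^\star$ there is $\epsilon>0$ such that every algorithm with budget $M^\delta$ has $F(\hat S)<(1-\epsilon)N\ell$ w.h.p.*

Below this threshold, the answer is the value of a finite optimization problem that does not involve $M$. We write $h(U)=\sum_{i\in U}h(i)$.

**Definition 3.5 (plan).** Let $\delta\ge1$. A *plan* divides at most $N$ slots into ordered stages $G_1,\dots,G_R$. It gives each slot $i$ a shortlist exponent $h(i)\in[0,1]$. It gives each subset $B$ of a stage, with $1\le|B|\le P$, an effort $e_B\ge0$. The constraints are:

- **(P1)** $e_{\{i\}}=1-h(i)$ for every slot $i$.
- **(P2)** $e_B=0$ whenever $h(B)>\delta$.
- **(P3)** $\sum_{B\subseteq U,\,|B|\ge2}e_B\le h(U)$ for every subset $U$ of a stage.

If $d$ slots lie in stages before that of $B$, put $v_B=\sum_{j\ge0}\binom dj\sigma_{j+|B|}^2$. This is the variance of the effect of $|B|$ mutations on a parent with $d$ mutations. The *value* of the plan is $\frac1N\sum_B\sqrt{v_Be_B}$, and $V_N(\delta)$ is the largest value of a plan.

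Slot $i$ will keep about $M^{h(i)}$ mutations. Constraint (P2) says that only affordable crosses are screened. Constraint (P3) says that the shortlists offer enough combinations to supply the requested interactions.

**Theorem 3.6 (fitness at every budget).** *Fix $a_1,\dots,a_P$ and $\delta\ge1$. The limit $V(\delta)=\lim_{N\to\infty}V_N(\delta)$ exists. For every $\epsilon>0$ and every sufficiently large fixed $N$:*

1. *Algorithm 2 can be tuned so that it uses $o(M^\delta)$ screens and $F(\hat S)\ge(V(\delta)-\epsilon)N\ell$ w.h.p.*
2. *Every algorithm with budget $M^\delta$ has $F(\hat S)\le(V(\delta)+\epsilon)N\ell$ w.h.p.*

If $\delta<1$, an algorithm touches only $O(M^\delta)$ mutations. Relabeling them in order of appearance reduces the problem to $\delta=1$, so the answer is $\sqrt\delta\,V(1)$.

**Corollary 3.7 (shape of the curve).** *Let $\delta\ge1$.*

1. *$V(\delta)=1$ if and only if $\delta\ge P\eta$.*
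2. *Greedy search, which adds the best single mutation at each step, has limiting value $\int_0^1\sqrt{\xi'(q)}\,dq$. If $\eta>0$, this is strictly less than $V(1)$.*
3. *If $P=2$, then $V(\delta)=\sup\sum_r\varphi(q_{r-1},q_r-q_{r-1})$ over partitions $0=q_0<\dots<q_R=1$, where*

$$\varphi(q,\Delta)=\Delta\max_{0\le h\le\min\{1,\delta/2\}}\Big[\sqrt{(1-h)(1-\eta+2\eta q)}+\sqrt{h\eta\Delta}\Big].$$

**Corollary 3.8 (optimal regret).** *Let $T=\lfloor M^\delta\rfloor$ with $\delta>0$, and let $r_{M,N}$ be the infimum of $\operatorname{BayesRGT}(T)/(TN\ell)$ over all algorithms. For fixed $N$, $r_{M,N}\to0$ if and only if $\delta\ge\delta^\star$. For fixed $a_1,\dots,a_P$ and $\delta\ge1$, both $\liminf_Mr_{M,N}$ and $\limsup_Mr_{M,N}$ tend to $1-V(\delta)$ as $N\to\infty$.*

**Rate of regret.** On distinct $P$-mutants, the kernel matrix dominates $\sigma_P^2I$. For $\lambda>0$ and $T\le\binom MP$, this gives $\gamma_T\ge\frac T2\log(1+\sigma_P^2/\lambda)$. The usual bound $\sqrt{T\gamma_T\log(M^N)}$ is then of the trivial order $T\ell$. Corollary 3.8 shows that the regret is already $o(T\ell)$ at $T=M^{\delta^\star}$, and $\delta^\star\le\max\{1,P\eta\}$.

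**Significance for local search.** The impossibility results cover algorithms that may synthesize any variant at any time. Growing a tree by mutation and recombination therefore loses nothing at leading order. This establishes the thesis of Qiu et al. for these epistatic priors, by comparison with the best possible algorithm.

## 4 Full Algorithm

### 4.1 Level-wise Tree Search

The first algorithm expands the tree one level at a time, as the Apriori method does for itemsets (Agrawal and Srikant 1994). It screens a node only if the node can still be completed to a near-optimal design.

> **Algorithm 1.** Parameter: $\theta\in(0,1/2)$.
>
> For $p=1,\dots,N$:
> 1. Call a $p$-set a *candidate* if it lies in an $N$-set all of whose nonempty subsets of size less than $p$ have been accepted.
> 2. Estimate $J_B=J^\emptyset(B)$ for every candidate $B$.
> 3. Accept a candidate if $\sigma_p=0$ or if its estimate is at least $(1-\theta)\sigma_p^2\ell-1$.
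>
> Output an accepted $N$-set, or $\emptyset$ if there is none.

### 4.2 Staged Tree Search

With a smaller budget, the search commits to mutations in stages. After a commitment, interactions with the parent become part of the single-mutation effects, which are cheap to measure.

> **Algorithm 2.** Parameter: a plan.
>
> Give each slot its own pool of $m=\lfloor M/N\rfloor$ mutations, and set $D=\emptyset$. For $r=1,\dots,R$:
> 1. For each $i\in G_r$, estimate $J^D(\{x\})$ for all $x$ in pool $i$.
> 2. Let $L_i$ consist of the $\lceil m^{h(i)}\rceil$ best mutations in pool $i$.
> 3. For each $B\subseteq G_r$ with $|B|\ge2$ and $e_B>0$, estimate $J^D(\{x_i:i\in B\})$ for all choices $x_i\in L_i$.
> 4. Choose $(x_i)_{i\in G_r}\in\prod_iL_i$ to maximize the sum of its estimates from step 3. Add these mutations to $D$.
>
> Output $D$.

Either algorithm can be run on a subset of the mutations, and we count this as part of its tuning.

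## 5 Examples

**Five mutations.** The table evaluates Theorem 3.4 for $N=5$. In every row the tree has order $M^5$ nodes and the model has order $M^3$ unknown parameters.

| $(a_1,a_2,a_3)$ | Screens needed |
|---|---|
| $(0.6,\,0.3,\,0.1)$ | $M$ |
| $(0.4,\,0.5,\,0.1)$ | $M^{1.2}$ |
| $(0.3,\,0.4,\,0.3)$ | $M^{1.5}$ |
| $(0,\,0,\,1)$ | $M^{3}$ |

**Effect of recombination.** Take $a_2=1$ and $\delta=1$. Then $\varphi$ is homogeneous of degree $3/2$, so

$$V(1)=\sup_{0\le q<1}\frac{\varphi(q,1-q)}{1-q^{3/2}}.$$

The upper bound follows by telescoping, and geometric partitions approach it. A single stage of recombination reaches $1/\sqrt2\approx0.707$ of the optimal fitness. Greedy mutation reaches $2\sqrt2/3\approx0.943$. Stages that grow geometrically, with $q=0.29$, reach more than $0.954$. The best strategy therefore alternates between mutation and recombination on every scale. This agrees qualitatively with the observation of Qiu et al. that an intermediate recombination rate works best.

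## 6 Limitations

The results are asymptotic in $M$, and we give no useful error bounds at realistic protein lengths. Theorem 3.4 holds at every depth. Below its threshold, the exact curve is proved only for large depth. The prior is centered, exchangeable across mutations and known to the algorithm. Both algorithms search their fitted models exhaustively, which takes time $M^{O(N)}$. We do not show that UCB or Thompson sampling attains these limits.

## 7 Conclusion

The cost of optimizing over a mutation tree is set by how the fitness variance is divided among orders of epistasis. It can be far below the cost of learning the landscape. When the budget is too small for near-optimality, the attainable fitness at large depth is the value of a staged plan of mutation, selection and recombination, and no adaptive method does better.

## References

- Achlioptas, D.; Coja-Oghlan, A. 2008. Algorithmic barriers from phase transitions. *FOCS*.
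- Agrawal, R.; Srikant, R. 1994. Fast algorithms for mining association rules. *VLDB*.
- Alweiss, R.; Ben Hamida, C.; He, X.; Moreira, A. 2021. On the subgraph query problem. *Combin. Probab. Comput.* 30.
- Bhamidi, S.; Dey, P. S.; Nobel, A. B. 2017. Energy landscape for large average submatrix detection problems in Gaussian random matrices. *Probab. Theory Related Fields* 168.
- Bhamidi, S.; Gamarnik, D.; Gong, S. 2025. Finding a dense submatrix of a random matrix. Sharp bounds for online algorithms. arXiv:2507.19259.
- Bolthausen, E.; Kistler, N. 2006. On a nonhierarchical version of the generalized random energy model. *Ann. Appl. Probab.* 16.
- Chowdhury, S. R.; Gopalan, A. 2017. On kernelized multi-armed bandits. *ICML*.
- Conlon, D.; Fox, J.; Grinshpun, A.; He, X. 2018. Online Ramsey numbers and the subgraph query problem. arXiv:1806.09726.
- *The Cost of a Clique.* 2026. arXiv:2612.33736.
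- Csóka, E.; Pongrácz, A. 2023. Finding cliques and dense subgraphs using edge queries. arXiv:2310.06826.
- Feige, U.; Gamarnik, D.; Neeman, J.; Rácz, M. Z.; Tetali, P. 2018. Finding cliques using few probes. arXiv:1809.06950.
- Gamarnik, D.; Li, Q. 2018. Finding a large submatrix of a Gaussian random matrix. *Ann. Statist.* 46.
- Hegade K. R., A.; Kızıldağ, E. C. 2025. Large average subtensor problem: ground-state, algorithms, and algorithmic barriers. arXiv:2506.17118.
- Janson, S.; Ruciński, A. 2004. The deletion method for upper tail estimates. *Combinatorica* 24.
- Kleitman, D. J.; Winston, K. J. 1982. On the number of graphs without 4-cycles. *Discrete Math.* 41.
- Qiu, J.; Yuan, H.; Zhang, J.; Chen, W.; Wang, H.; Wang, M. 2024. Tree search-based evolutionary bandits for protein sequence optimization. arXiv:2401.06173.
- Raghavendra, P.; Tan, N. 2012. Approximating CSPs with global cardinality constraints using SDP hierarchies. *SODA*.
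- Ren, Z.; et al. 2022. Proximal exploration for model-guided protein sequence design. *ICML*.
- Romero, P. A.; Krause, A.; Arnold, F. H. 2013. Navigating the protein fitness landscape with Gaussian processes. *PNAS* 110.
- Russo, D.; Van Roy, B. 2014. Learning to optimize via posterior sampling. *Math. Oper. Res.* 39.
- Sinai, S.; et al. 2020. AdaLead: a simple and robust adaptive greedy search algorithm for sequence design. arXiv:2010.02141.
- Srinivas, N.; Krause, A.; Kakade, S.; Seeger, M. 2010. Gaussian process optimization in the bandit setting. *ICML*.
- Wu, Z.; et al. 2019. Machine learning-assisted directed protein evolution with combinatorial libraries. *PNAS* 116.
- Yuan, H.; et al. 2022. Bandit theory and Thompson sampling-guided directed evolution for sequence optimization. arXiv:2206.02092.

## Appendix A. Theory Details

**Preliminaries.** For a standard normal $g$ and fixed $s>0$, the probability $\Pr(g\ge s\ell)$ is $M^{-s^2+o(1)}$ and also $o(M^{-s^2})$. Since $\binom up/\binom Np\le u/N$, we have $\kappa(u)\le u$ for $0\le u\le N$. Union bounds give, w.h.p.,

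$$\max_{|S|\le N}F(S)\le N\ell,\qquad \max_{|S|\le N-1}F(S)\le(N-1)\ell.\tag{2}$$

The matching lower bound on the first maximum follows from Theorem 3.4(1).

The error in an estimate of (1) is centered Gaussian, is independent of $F$, and has variance at most $2^N\lambda/\log^2M$. Our algorithms form polynomially many estimates, so w.h.p. all errors are at most $1$ in absolute value. We work on this event.

The next lemma is a standard second moment calculation. Its subset constraints are those of the nonhierarchical random energy model of Bolthausen and Kistler (2006).

**Lemma A.1.** *Let $G$ be a fixed finite set, and let $L_i$, $i\in G$, be nonempty lists with $|L_i|\ge M^{h(i)-o(1)}$. Let $e_B\ge0$ for nonempty $B\subseteq G$, and suppose that $e(U):=\sum_{B\subseteq U}e_B\le h(U)$ for all $U\subseteq G$. Attach an independent standard normal $g(x_B)$ to each $x_B\in\prod_{i\in B}L_i$. For every $\theta\in(0,1)$, w.h.p. some $x\in\prod_{i\in G}L_i$ satisfies $g(x_B)\ge(1-\theta)\sqrt{e_B}\,\ell$ for all $B$ with $e_B>0$.*

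*Proof.* Let $Y$ count such $x$. Two independent uniform choices of $x$ agree exactly on $U$ with probability at most $M^{-h(U)+o(1)}$. In that case their joint success probability is the product of their success probabilities times a factor $M^{(1-\theta)^2e(U)+o(1)}$. The factor is exactly $1$ if $e(U)=0$. Hence

$$\frac{\mathbb EY^2}{(\mathbb EY)^2}\le1+\sum_{U:\,e(U)>0}M^{-h(U)+(1-\theta)^2e(U)+o(1)}\to1,$$

and Chebyshev's inequality applies. ∎

## Appendix B. Proof of Theorem 3.4

Let $\psi_p(u)=u-\sum_{1\le j<p}\binom uj\sigma_j^2$. This is a concave sequence in $u$, and $\psi_p(N)=N\sum_{j\ge p}a_j$. So $\delta^\star=\max_p\delta_p$, where

$$\delta_p=\min\{\psi_p(p),\psi_p(N)\}=\min_{p\le u\le N}\psi_p(u).\tag{3}$$

In particular $\delta^\star\ge\delta_1=1$.

### B.1 Analysis of Algorithm 1

Apply Lemma A.1 to $N$ disjoint pools of size $\lfloor M/N\rfloor$, with $h\equiv1$ and $e_B=\sigma_{|B|}^2$. Its hypothesis is $\kappa(u)\le u$. So w.h.p. some $N$-set has $J_B\ge(1-\theta)\sigma_{|B|}^2\ell$ for all its nonempty subsets $B$. By induction on $p$, all these subsets become candidates and are accepted. The algorithm therefore outputs an accepted $N$-set.

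Call $B$ *fair* if $J_B\ge(1-2\theta)\sigma_{|B|}^2\ell$. For large $M$ every accepted set is fair, so $F(\hat S)\ge(1-2\theta)N\ell$.

Different sets are fair independently, each with probability at most $M^{-(1-4\theta)\sigma_{|B|}^2}$. The expected number of $u$-sets whose nonempty subsets of size less than $p$ are all fair is thus at most $M^{\psi_p(u)+4\theta N}$. A candidate at level $p$ is such a set with $u=p$, and it lies inside such a set with $u=N$. By Markov's inequality, w.h.p. the algorithm uses at most $M^{\delta^\star+5\theta N}$ screens.

Now take $\theta$ small and run the algorithm on $\lfloor M^{1-6\theta N}\rfloor$ mutations. Since $\delta^\star\ge1$, it uses $o(M^{\delta^\star})$ screens w.h.p. The guarantee on fitness is multiplied by $\sqrt{1-6\theta N}-o(1)$. This proves part 1.

### B.2 Lower Bound on the Budget

We compare with a planted model, in the manner of Achlioptas and Coja-Oghlan (2008). Choose $p$ with $\delta_p>\delta$, and put $\zeta=(\delta_p-\delta)/4\le N/4$.

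Let $S^*$ be a uniform $N$-set. Under the law $\mathbb Q$, shift $g_A$ by $\sigma_{|A|}\ell$ for every nonempty $A\subseteq S^*$. Under $\mathbb Q'$, apply only the shifts with $|A|<p$.

**Step 1: change of measure.** Given $S^*=S$, the density of $\mathbb Q$ with respect to the prior is $\exp(\ell F(S)-N\ell^2/2)$. It is at least $M^{N-2\epsilon N}$ when $F(S)\ge(1-\epsilon)N\ell$. Summing over $S$ gives

$$\Pr\big(|\hat S|=N,\ F(\hat S)\ge(1-\epsilon)N\ell\big)\le M^{2\epsilon N}\,\mathbb Q(\hat S=S^*).\tag{4}$$

**Step 2: the first hit.** Couple the runs under $\mathbb Q$ and $\mathbb Q'$ by using the same $S^*$, unshifted variables, noise and random seed. They coincide until the algorithm first names a variant that shares at least $p$ mutations with $S^*$.

Let $\mathcal H$ be the family of $p$-subsets of the screened variants and of the output. Then $|\mathcal H|\le2^N(M^\delta+1)$ and

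$$\mathbb Q(\hat S=S^*)\le\mathbb Q'(B\subseteq S^*\text{ for some }B\in\mathcal H).\tag{5}$$

**Step 3: the posterior under $\mathbb Q'$.** Put

$$R_U=\prod_{A\subseteq U,\ 1\le|A|<p}\exp\big(\ell\sigma_{|A|}g_A-\ell^2\sigma_{|A|}^2/2\big),\qquad Z_B=\sum_{S\supseteq B,\ |S|=N}R_S .$$

Given the whole array $g$, the noise and the seed, the probability that $B\subseteq S^*$ is $Z_B/Z_\emptyset$. The density of $g$ under $\mathbb Q'$ with respect to the prior is $Z_\emptyset/\binom MN$. Therefore $Z_\emptyset\ge M^{-\zeta}\binom MN$ except with probability $M^{-\zeta}$.

For $U\subseteq S^*$, write $w=|U|-\psi_p(|U|)\in[0,N]$. Then $R_U=M^we^{\ell\sqrt w\,z}$ with $z$ standard normal. So $R_U\le M^{w+\zeta}$ for all $U\subseteq S^*$, except with probability $O(M^{-\zeta^2/(4N)})$.

Condition on $S^*$ and on the variables $g_A$ with $A\subseteq S^*$, and suppose that these bounds hold. All other factors of $R_S$ are independent with mean one. For a $p$-set $B\subseteq S^*$, split $Z_B$ according to $U=S\cap S^*$. By (3), the conditional mean of $Z_B$ is at most

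$$\sum_{B\subseteq U\subseteq S^*}M^{N-|U|}R_U\le2^NM^{N-\delta_p+\zeta}.$$

Apply Markov's inequality with a further factor $M^\zeta$. Except with probability $O(M^{-\zeta^2/(4N)})$, every $p$-subset $B$ of $S^*$ satisfies $Z_B/Z_\emptyset\le C_NM^{-\delta_p+3\zeta}$, where $C_N$ depends only on $N$.

**Step 4: conclusion.** The array, the noise and the seed determine $\mathcal H$. The members of $\mathcal H$ that satisfy the last inequality have total posterior probability $O(M^{\delta-\delta_p+3\zeta})=O(M^{-\zeta})$. So (5) is $O(M^{-\zeta^2/(4N)})$.

Take $\epsilon=\min\{1/(2N),\ \zeta^2/(16N^2)\}$. Then (4) tends to zero, and (2) rules out outputs with fewer than $N$ mutations. ∎

## Appendix C. Proof of Theorem 3.6

We show that Algorithm 2 attains $V_N(\delta)$ for every $N$, that no algorithm exceeds $V_N(\delta)+\epsilon$ for large $N$, and that $V_N(\delta)$ converges.

### C.1 Analysis of Algorithm 2

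Fix an optimal plan and $\theta\in(0,1)$, and condition on the history before stage $r$. The effects at this stage involve only interactions that meet its pools, and no earlier screen involved those. Distinct effects use disjoint sets of interactions. They are therefore independent centered Gaussians with variances $v_B$. Effects with $v_B=0$ vanish and can be ignored.

If $h(i)<1$, then w.h.p. $M^{1-(1-\theta)^2(1-h(i))+o(1)}$ mutations in pool $i$ have effect at least $(1-\theta)\sqrt{v_{\{i\}}e_{\{i\}}}\,\ell$. This number is much larger than $|L_i|$. So every member of $L_i$ reaches that level, up to an additive error of $2$.

The shortlists are independent of the effects with $|B|\ge2$. By (P3) and Lemma A.1, w.h.p. the effects maximized in step 4 sum to at least $(1-\theta)\ell\sum_{|B|\ge2}\sqrt{v_Be_B}-O(1)$.

Effects with $e_B=0$ do not influence the choice. This includes single effects when $h(i)=1$, since the whole pool is then kept. These effects contribute $O(1)$ in probability. Summing over stages gives $F(\hat S)\ge(1-\theta)V_N(\delta)N\ell-o(\ell)$ w.h.p.

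By (P2) and $\delta\ge1$, the algorithm uses $O(M^\delta\log^2M)$ screens. Running it on $\lfloor M^{1-\theta}\rfloor$ mutations reduces this to $o(M^\delta)$, and multiplies the guarantee by $\sqrt{1-\theta}-o(1)$.

### C.2 Shortlists Hidden in an Arbitrary Algorithm

Call $A\subseteq[M]$ a *term* if $1\le|A|\le P$. We give the algorithm extra information. Whenever it screens or outputs $S$, we reveal $g_A$ for all unrevealed terms $A\subseteq S$, one at a time. This takes at most $T'=2^N(M^\delta+1)$ steps.

After conditioning on the noise and the random seed, the procedure is deterministic. All bounds below are uniform in this conditioning. Let $Q_t$ be the set of terms revealed in the first $t$ steps. Given those steps, the unrevealed $g_A$ are independent standard normals.

Define the *surprise* of a term as $c_A=\min\{g_A^2/\ell^2,\ P+1\}$. The surprise of a family of terms is the sum over its members. Direct integration gives $\mathbb EM^{c_A}=O(\ell)$. So for large $M$, any fixed family $\mathcal A$ of at most $4^N$ terms satisfies

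$$\mathbb EM^{c(\mathcal A)}\le\Lambda:=(\log M)^{4^N}=M^{o(1)}.\tag{6}$$

By union bounds, w.h.p. no surprise is truncated and the terms inside each variant have total surprise at most $2N$.

For nonempty $B$ disjoint from $D$, let $c_D(B)$ be the surprise of all terms $A$ with $A\setminus D=B$. Let $c_{t,D}(B)\le c_D(B)$ be the surprise of those that lie in $Q_t$.

The following lemma is the core of the proof. It is proved in Appendix D.

**Lemma C.1 (hidden shortlists).** *Fix integers $K\ge1$ and $I\ge4$, and put $\varepsilon=1/I$. If $N$ is large enough in terms of $K,\varepsilon,P,\delta$, then w.h.p. the following holds for every variant $S$ and all times $0\le t_0\le\dots\le t_K\le T'$.*

*There are sets $D_0\subseteq\dots\subseteq D_K\subseteq S$ and functions $h_j:S\to[0,1]$. For each $j$ there is a family of "flagged" subsets of $S\setminus D_j$, with at most $\varepsilon N^p$ members of each size $p\le P$. Writing $(t,D,h)=(t_j,D_j,h_j)$:*

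- **(a)** *For every $U\subseteq S\setminus D$, the terms inside $D\cup U$ that are not in $Q_t$ have surprise at most $h(U)+5\varepsilon N$.*
- **(b)** *If $x\in S\setminus D$ and $\{x\}$ is unflagged, then $c_{t,D}(\{x\})\le1-h(x)+3\varepsilon$.*
- **(c)** *If $B\subseteq S\setminus D$ is unflagged and $B=A\setminus D$ for some $A\in Q_t$, then $h(B)\le\delta+2\varepsilon$.*
- **(d)** *For every $U\subseteq S\setminus D$, the sum of $c_{t,D}(B)$ over unflagged $B\subseteq U$ with $|B|\ge2$ is at most $h(U)+2\varepsilon N$.*

Parts (b), (c) and (d) are approximate forms of (P1), (P2) and (P3).

### C.3 Fitness Decomposition

Let $S=\hat S$ and fix $\alpha\in(0,1)$. Below, $C$ denotes constants that depend only on $P$.

The *variance* of a family of terms is $v(\mathcal A)=\sum_{A\in\mathcal A}\sigma_{|A|}^2$. By Cauchy–Schwarz, the family contributes at most $\sqrt{v(\mathcal A)c(\mathcal A)}$ to $F(S)/\ell$. The terms inside $S$ have total variance at most $N$ and total surprise at most $2N$. So a subfamily whose variance or surprise is at most $sN$ contributes at most $\sqrt{2s}\,N$.

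The terms inside $S$ that contain a given $p$-set have variance at most

$$\sum_{k=p}^P\binom{N-p}{k-p}\sigma_k^2\le CN^{1-p}.\tag{7}$$

Take $N>\max\{K,P\}$, so that each $\sigma_p^2\le1\le N/K$. We can then choose times $0=t_0\le\dots\le t_K$, with $t_K$ the final step, such that the terms of $S$ revealed in each interval $(t_j,t_{j+1}]$ have variance at most $2N/K$. Lemma C.1 holds simultaneously for all variants and times, so it applies to these.

Put $D_{K+1}=S$ and $G_j=D_{j+1}\setminus D_j$ for $0\le j\le K$. Each term $A\subseteq S$ with $A\not\subseteq D_0$ has a unique *stage* $j$ for which $A\subseteq D_{j+1}$ and $A\not\subseteq D_j$. Its *lead* is $A\setminus D_j\subseteq G_j$. Call stage $j$ *small* if $|G_j|\le\alpha N$, and *large* otherwise.

Discard four families of terms inside $S$.

1. Terms that, for some $j\le K$, lie inside $D_j$ but are not in $Q_{t_j}$. This includes all terms inside $D_0$. By (a) with $U=\emptyset$, their surprise is at most $5(K+1)\varepsilon N$.
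2. Terms whose lead is flagged at their stage. By (7), their variance is at most $CK\varepsilon N$.
3. Terms of small stages whose lead has at least two elements. By (7) with $p=2$, their variance is at most $\sum_{j\text{ small}}C|G_j|^2/N\le C\alpha N$.
4. Terms of a large stage $j<K$ that are revealed in $(t_j,t_{j+1}]$. There are at most $1/\alpha$ large stages, so their variance is at most $2N/(K\alpha)$.

Let $c'(B)$ be the surprise of the remaining terms with lead $B$. Regard the elements of $S$ as slots, divided into the ordered stages $D_0,G_0,\dots,G_K$. The terms with lead $B$ have variance at most $v_B$, so the remaining terms contribute at most $\sum_B\sqrt{v_Bc'(B)}$.

We now complete these stages to a plan. On $D_0$, take shortlist exponent zero.

**Small stages.** Only singleton leads remain. Apply (b) to the terms in $Q_{t_j}$, and (a) with $U=G_j$ to the others. This gives

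$$\sum_{x\in G_j}c'(\{x\})\le\sum_{x\in G_j}\big(1-h_j(x)+3\varepsilon\big)+h_j(G_j)+5\varepsilon N\le|G_j|+8\varepsilon N.$$

All slots of the stage have the same $v_{\{x\}}=v$, and $v|G_j|\le N$. By Cauchy–Schwarz, the stage contributes at most $|G_j|\sqrt v+\sqrt{8\varepsilon}\,N$. The first summand equals $\sum_B\sqrt{v_Be_B}$ when the stage is given shortlist exponent zero.

**Large stages.** Because families 1 and 4 were discarded, every remaining term of stage $j$ lies in $Q_{t_j}$. Set $h=h_j/(1+2\varepsilon)$ on $G_j$ and $e_{\{x\}}=1-h(x)$.

By (b), $c'(\{x\})\le e_{\{x\}}+3\varepsilon$. By (c) and $\delta\ge1$, $c'(B)>0$ implies $h(B)\le\delta$. By (d),

$$\sum_{B\subseteq U,\,|B|\ge2}c'(B)\le h(U)+4\varepsilon N\qquad\text{for all }U\subseteq G_j.\tag{8}$$

Choose $(e_B)_{|B|\ge2}$ with the largest sum subject to (P3) and $0\le e_B\le c'(B)$. Then (P1)–(P3) all hold.

Call $U$ *tight* if equality holds in (P3). The left side of (P3) is supermodular in $U$ and the right side is additive, so a union of tight sets is tight. By maximality, every $B$ with $e_B<c'(B)$ lies in a tight set, and hence in the largest tight set. Applying (8) to that set gives $\sum_{|B|\ge2}(c'(B)-e_B)\le4\varepsilon N$.

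Including singletons, $\sum_B(c'(B)-e_B)_+\le7\varepsilon N$. By Cauchy–Schwarz, the stage contributes at most $\sum_B\sqrt{v_Be_B}+\sqrt{7\varepsilon}\,N$.

### C.4 Final Bound

Adding the stages and the discarded families, we get w.h.p.

$$\frac{F(\hat S)}{N\ell}\le V_N(\delta)+C\Big(\sqrt\alpha+\frac1{\sqrt{K\alpha}}+K\sqrt\varepsilon\Big).$$

Choose $\alpha$ small, then $K$ large, then $\varepsilon$ small. The error is then as small as desired for all large $N$.

It remains to show that $V_N(\delta)$ converges. Take a plan at depth $N>P^2$. For large $N'$, let $k=\lfloor N'/N\rfloor$, and replace each slot by $k$ copies with the same stage and exponent. A set made of one copy of each slot of $B$ receives effort $k^{1-|B|}e_B$. All other sets receive zero. Constraints (P1) and (P2) persist.

For a set containing a fraction $u_i$ of the copies of each slot $i$ in a stage, (P3) reads

$$k\sum_{|B|\ge2}e_B\prod_{i\in B}u_i\le k\sum_ih(i)u_i .$$

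This follows by averaging the original (P3) over a random $U$ that contains each $i$ independently with probability $u_i$.

Let $\sigma_p'^2$ be the variances at depth $N'$, and let $\rho$ be the minimum of $k^{p-1}\sigma_p'^2/\sigma_p^2$ over $p$ with $a_p>0$. As $N'\to\infty$, these ratios tend to $p!\binom Np/N^p\ge1-P^2/N$. Each of the $k^{|B|}$ copies of $B$ has variance at least $\rho k^{1-|B|}v_B$. So the new value is at least $\sqrt\rho\,kN/N'$ times the old one. Hence

$$\liminf_{N'\to\infty}V_{N'}(\delta)\ge\sqrt{1-P^2/N}\;V_N(\delta).$$

Taking the limit superior in $N$ proves convergence. ∎

## Appendix D. Omitted Proofs in Appendix C

A *code* is a function $h:[M]\to[0,1]$ with $\sum_xM^{-h(x)}\le\log M$. It defines nested lists $L_i=\{x:h(x)\le i\varepsilon\}$ for $1\le i\le I$. These satisfy $|L_i|\le M^{i\varepsilon}\log M$ and $L_I=[M]$. Put $L_0=\emptyset$.

The *level* $\operatorname{lev}(x)$ is the least $i$ with $x\in L_i$, so $h(x)\ge(\operatorname{lev}(x)-1)\varepsilon$. The level of a set is the largest level of its elements.

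### D.1 Two Properties of the Landscape

**Lemma D.1.** *W.h.p., for every $D$ with $|D|\le N$ and every $s\in\{0,\dots,I\}$, at most $M^{1-s\varepsilon+\varepsilon}$ mutations $x\notin D$ have $c_D(\{x\})\ge s\varepsilon$.*

*Proof.* For fixed $D$ these events are independent across $x$. By (6), each has probability at most $\Lambda M^{-s\varepsilon}$. Let $r=\lceil M^{1-s\varepsilon+\varepsilon}\rceil\ge M^\varepsilon$. The probability that at least $r$ of them occur is at most $(e\Lambda M^{1-s\varepsilon}/r)^r\le2^{-r}$. There are only polynomially many pairs $(D,s)$. ∎

The next lemma says that even shortlists chosen with full knowledge of the landscape contain no unexpectedly good combinations, once a few sets are removed. The proof applies the deletion method of Rödl and Ruciński (see Janson and Ruciński 2004) one level at a time.

**Lemma D.2.** *W.h.p., for every $D$ with $|D|\le N$ and every code $h$, there are families $\mathcal E_1,\dots,\mathcal E_I$ with the following properties. The family $\mathcal E_i$ consists of at most $M^{(i+1)\varepsilon}$ subsets of $[M]\setminus D$, each of level $i$ and of size between $2$ and $P$. For all $U\subseteq[M]\setminus D$ with $|U|\le N$,*

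$$\sum_{B\subseteq U,\ 2\le|B|\le P,\ B\notin\bigcup_i\mathcal E_i}c_D(B)\le h(U)+2\varepsilon N.\tag{9}$$

*Proof.* Fix $D$ and the lists. The variables $c_D(B)$ are independent. A *pattern* is a pair $(U,\mathcal B)$, where $U\subseteq[M]\setminus D$, $|U|\le N$, and $\mathcal B$ is a family of subsets of $U$ with sizes between $2$ and $P$. Its *weight* is

$$M^{\sum_{B\in\mathcal B}c_D(B)-\varepsilon\sum_{x\in U}\operatorname{lev}(x)}.$$

A pattern *avoids* a family if $\mathcal B$ is disjoint from that family.

We construct the $\mathcal E_i$ in order, each as a function of the $c_D(B)$ of level at most $i$. Let $Z_i$ be the total weight of the patterns with $U\subseteq L_i$ that avoid $\mathcal E_1,\dots,\mathcal E_i$. The empty pattern gives $Z_0=1$ and $Z_i\ge1$.

Condition on the $c_D(B)$ of level less than $i$. Let $\mathcal P$ be the set of patterns with $U\subseteq L_i$ that avoid $\mathcal E_1,\dots,\mathcal E_{i-1}$. Each member of $\mathcal P$ extends a pattern counted by $Z_{i-1}$ in two steps.

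- It adds $u\le N$ elements of level $i$. There are at most $|L_i|^u$ choices, and the weight is multiplied by $M^{-i\varepsilon u}$.
- It adds a family of sets of level $i$. There are at most $2^{2^N}$ choices, and by (6) the weight is multiplied by a factor of mean at most $\Lambda$.

So the total weight of $\mathcal P$ has conditional mean at most $\Gamma Z_{i-1}$, where $\Gamma=(N+1)(\log M)^N2^{2^N}\Lambda=M^{o(1)}$.

Let $r=\lfloor M^{(i+1)\varepsilon}/2^N\rfloor$. Consider the sequences of $r$ patterns from $\mathcal P$ in which no set of level $i$ belongs to two of the $r$ families. Let $Y$ be the sum, over these sequences, of the product of the weights. By independence, $Y$ has conditional mean at most $(\Gamma Z_{i-1})^r$.

Say that step $i$ *fails* if, for every family of at most $M^{(i+1)\varepsilon}$ sets of level $i$, the patterns in $\mathcal P$ that avoid it have total weight greater than $2\Gamma Z_{i-1}$. In that case, sum over the $r$ patterns one after another, each avoiding the at most $r2^N$ sets of level $i$ used before it. This gives $Y>(2\Gamma Z_{i-1})^r$. By Markov's inequality, step $i$ fails with probability at most $2^{-r}$.

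If the step does not fail, let $\mathcal E_i$ be the first family of the allowed size, in a fixed order, for which $Z_i\le2\Gamma Z_{i-1}$. Otherwise let $\mathcal E_i=\emptyset$.

The failure event for step $i$ depends on $D$ and $h$ only through $D,L_1,\dots,L_i$. There are $\exp(M^{i\varepsilon+o(1)})$ choices for these, whereas $r=M^{(i+1)\varepsilon-o(1)}$. So w.h.p. no step fails for any $D$ and $h$, and then $Z_I\le(2\Gamma)^I\le M^\varepsilon$.

Given $U$, apply this bound to the single pattern formed by all the sets in the sum (9). That sum is at most $\varepsilon\sum_{x\in U}\operatorname{lev}(x)+\varepsilon\le h(U)+2\varepsilon N$. ∎

### D.2 Proof of Lemma C.1

We improve a code for the elements of $S$ until the revealed data cannot shorten it much further. The argument is in the spirit of the fingerprints of Kleitman and Winston (1982) and the conditioning argument of Raghavendra and Tan (2012).

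**Step 1: test families.** Given a time $t$, a set $D$ and a code $h$, define the following families of subsets of $[M]\setminus D$, each with an exponent $\mu$.

- **(T1)** For $s=0,\dots,I$, the singletons with $c_{t,D}(\{x\})\ge s\varepsilon$. Here $\mu=1-s\varepsilon+\varepsilon$.
- **(T2)** The nonempty sets $A\setminus D$ with $A\in Q_t$. Here $\mu=\delta+\varepsilon$.
- **(T3)** The first sequence $\mathcal E_1,\dots,\mathcal E_I$, in a fixed order, that satisfies the conclusion of Lemma D.2 with $c_{t,D}$ in place of $c_D$. Take empty families if there is no such sequence. The family $\mathcal E_i$ has $\mu=(i+1)\varepsilon$.

There are $2I+2\le4/\varepsilon$ test families. They are determined by $D$, $h$ and the first $t$ revealed values.

On the events of Lemmas D.1 and D.2, each family has at most $M^\mu$ members. The sequence in (T3) then exists, because $c_{t,D}\le c_D$. Call a set $B\subseteq S\setminus D$ *flagged* if it belongs to a test family for which $h(B)>\mu+\varepsilon$.

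**Step 2: improving the code.** Start from $h\equiv1$, and always set $D=\{x\in S:h(x)\le3\varepsilon\}$. Process $t=t_0,\dots,t_K$ in order.

Suppose that, at the current time, more than $\varepsilon N^p$ sets of some size $p$ are flagged. Then one test family flags more than $\varepsilon^2N^p/4$ of them. Draw a uniform $p$-element member of this family and list it in increasing order. Let $\pi(\cdot\mid x_1,\dots,x_{k-1})$ be the conditional law of its $k$-th element. Each set $B=\{x_1<\dots<x_p\}$ flagged by this family satisfies

$$\sum_{k=1}^p-\log_M\pi(x_k\mid x_1,\dots,x_{k-1})\le\mu<h(B)-\varepsilon.$$

So for some position $k$, the $k$-th summand is less than $h(x_k)-\varepsilon/p$.

By pigeonhole, we can fix $k$ and the other $p-1$ elements so that this holds for more than $\varepsilon^2N/(4p)$ values of $x_k\in S$. For that prefix, make the *update*

$$h(x)\leftarrow\min\{h(x),\ -\log_M\pi(x\mid x_1,\dots,x_{k-1})\}\qquad\text{for all }x\in[M].$$

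Then recompute $D$ and the test families.

An update lowers $h(S)$ by at least $\varepsilon^3N/(4P^2)$, and $h(S)\le N$ initially. So there are at most $4P^2/\varepsilon^3$ updates in the whole process. Each raises $\sum_xM^{-h(x)}$ by at most $1$, so $h$ remains a code for large $M$.

When no update is possible at time $t_j$, let $D_j$, $h_j$ and the flagged sets be the current ones, and move to the next time. The sets $D_j$ are nested because $h$ only decreases. At most $\varepsilon N^p$ sets of size $p$ are flagged for each $j$.

**Step 3: proof of (b), (c) and (d).** Every $x\in S\setminus D$ has $h(x)>3\varepsilon$.

For (b), let $s=\min\{I,\lfloor c_{t,D}(\{x\})/\varepsilon\rfloor\}$. Since $\{x\}$ is unflagged, (T1) gives $h(x)\le1-s\varepsilon+2\varepsilon$. This forces $s<I$. Hence $c_{t,D}(\{x\})<(s+1)\varepsilon\le1-h(x)+3\varepsilon$.

Part (c) is immediate from (T2).

For (d), let $B\subseteq S\setminus D$ have level $i$ and at least two elements. One element has $h\ge(i-1)\varepsilon$ and another has $h>3\varepsilon$, so $h(B)>(i+2)\varepsilon$. If $B$ belonged to $\mathcal E_i$, it would be flagged. Thus unflagged sets lie outside $\bigcup_i\mathcal E_i$, and (9) with $c_{t,D}$ gives (d).

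**Step 4: proof of (a).** The pair $(D_j,h_j)$ can be reconstructed, without knowing $S$, from the first $t_j$ revealed values and the following *record*:

- the times $t_0,\dots,t_j$;
- for each update so far, its time index, the index of its test family, the size $p$ and the prefix;
- for each element of $D_j$, the update at which it entered and its rank in the set $\{x:h(x)\le3\varepsilon\}$ just after that update.

For large $M$, the first two items have at most $M^{C_0}$ possible values, where $C_0$ depends on $K,\varepsilon,P,\delta$ but not on $N$. Each rank is at most $M^{3\varepsilon}\log M$, so the third item has at most $M^{3\varepsilon N+o(1)}$ values. If $N\ge(C_0+1)/\varepsilon$, there are at most $M^{4\varepsilon N}$ records.

Fix one record, with last time $t$, and do not condition on the events of Lemmas D.1 and D.2. Decoding the record uses only the first $t$ revealed values. It either fails or produces a set $D$ with $|D|\le N$ and a code $h$.

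In the second case, let $c^\circ(U)$ be the surprise of the terms inside $D\cup U$ that are not in $Q_t$. Given the first $t$ steps, these terms are fresh. By (6), the conditional mean of

$$\sum_{U\subseteq[M]\setminus D,\ |U|\le N}M^{c^\circ(U)-h(U)}$$

is at most $\Lambda(N+1)(\log M)^N=M^{o(1)}$. So the probability that some $U$ has $c^\circ(U)>h(U)+5\varepsilon N$ is at most $M^{-5\varepsilon N+o(1)}$. A union bound over records proves (a), simultaneously for all variants and times. ∎

## Appendix E. Proofs of the Corollaries

### E.1 Proof of Corollary 3.7

For a slot preceded by $d$ slots in earlier stages, $v_{\{i\}}=\kappa(d+1)-\kappa(d)=\xi'(d/N)+O(1/N)$. In this subsection, $o(\cdot)$ refers to $N\to\infty$.

**Part 1.** If $\delta\ge P\eta$, use one stage of $N$ slots with $h\equiv\eta$ and $e_B=\sigma_{|B|}^2$. Constraints (P1) and (P2) are clear, and (P3) follows from $\binom up/\binom Np\le u/N$. The value is $1$. No plan does better, since $\sum_Bv_B\le N$ and $\sum_Be_B\le N$.

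Now let $1\le\delta<P\eta$, so that $P\ge2$ and $\eta>0$. Suppose that some plans have values tending to $1$. Then $\sum_Bv_B=N-o(N)$ and $\sum_B(\sqrt{v_B}-\sqrt{e_B})^2=o(N)$. By Cauchy–Schwarz,

$$\sum_B|v_B-e_B|=o(N).\tag{10}$$

Suppose that some initial stages contain $qN$ slots in total. Since $\kappa(qN)\le N\xi(q)$, the later stages have total variance at least $N(1-\xi(q))-o(N)$. Their total effort is at most $N(1-q)$. By (10), $\eta q(1-q)\le q-\xi(q)=o(1)$, uniformly over the choice of initial stages. Hence one stage contains $N-o(N)$ slots.

In that stage $v_{\{i\}}=a_1+o(1)$. By (10) and (P1), $h(i)=\eta+o(1)$ for all but $o(N)$ slots. By (P2), all but $o(N^P)$ of its $P$-subsets have $e_B=0$. Their variances sum to $(a_P-o(1))N$, which contradicts (10).

**Part 2.** Greedy search corresponds to the plan with $N$ singleton stages and $h\equiv0$. Its value is a Riemann sum converging to $\int_0^1\sqrt{\xi'}$.

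Merge the last $n=\lfloor\Delta N\rfloor$ slots into one stage. Let $w$ be the sum of $v_B$ over this stage, and put $e_B=nv_B/w$. Then (P1) prescribes a constant exponent $h=1-nv_{\{i\}}/w\ge0$, which tends to $1-\Delta\xi'(1-\Delta)/(1-\xi(1-\Delta))$. For small $\Delta$ this is less than $1/P$, so (P2) holds with $\delta=1$.

Constraint (P3) holds with equality for the whole stage. It holds for subsets because $\binom up/\binom np\le u/n$. The merged stage has value $\sqrt{nw}/N\to\big(\Delta\int_{1-\Delta}^1\xi'\big)^{1/2}$. If $\eta>0$, then $\xi'$ is strictly increasing, and this exceeds $\int_{1-\Delta}^1\sqrt{\xi'}$.

**Part 3.** Consider a stage of $n=\Delta N$ slots preceded by $qN$ slots. Its variances are

$$v_{\{i\}}=1-\eta+\frac{2\eta qN}{N-1},\qquad v_{\{i,j\}}=\frac{2\eta}{N-1}.$$

Let $\bar h$ be the mean exponent in the stage. Let $f$ be the fraction of its pairs with $h(i)+h(j)\le\delta$, taking $f=0$ if $n=1$.

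For $n\ge2$, average $h(i)+h(j)$ over pairs and use $h\le1\le\delta$. This gives $2\bar h\le\delta f+2\delta(1-f)$, and so $f\bar h\le\delta f(2-f)/2\le\delta/2$. Thus $f\bar h\le h^*:=\min\{\bar h,\delta/2\}$.

By Cauchy–Schwarz and (P3), the pairs contribute at most

$$\Big(f\binom n2\frac{2\eta}{N-1}\cdot n\bar h\Big)^{1/2}\le n\sqrt{h^*\eta\Delta}.$$

By concavity, the singletons contribute at most $n\sqrt{v_{\{i\}}(1-h^*)}$. The stage therefore has value at most $\sqrt{N/(N-1)}\,\varphi(q,\Delta)$. Summing over stages, and adding a last interval if the plan has fewer than $N$ slots, gives the upper bound.

Conversely, fix a partition. Use stages of $n=\lfloor(q_r-q_{r-1})N\rfloor$ slots. In each stage take the constant $h$ that attains the maximum in $\varphi$, and put $e_{\{i,j\}}=2h/(n-1)$. This is a plan, and its value tends to $\sum_r\varphi(q_{r-1},q_r-q_{r-1})$. ∎

### E.2 Proof of Corollary 3.8

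There are $O(M^N)$ variants, each of variance at most $N$. So $\max_S|F(S)|/\ell$ is bounded in $L^2$, and the high-probability bounds above also hold in expectation, up to $o(\ell)$. In particular $\mathbb E\max_SF(S)=(1+o(1))N\ell$.

For the lower bounds on regret, apply Theorem 3.4(2) or 3.6(2) to the algorithm that outputs $S_\tau$, with $\tau$ uniform on $\{1,\dots,T\}$.

For the upper bounds, run Algorithm 1 or 2, which w.h.p. finishes within $o(T)$ screens. Screen its output in all remaining rounds, and then let $\epsilon\to0$. ∎
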